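# WHEN ARE FUNCTIONAL DATA DENSE? MINIMAX RATES FOR SMOOTH FUNCTIONALS OF A RANDOM CURVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The division of functional data into non-dense, dense and ultra-dense types was derived for estimators of the mean and covariance. We determine it for general targets $EF(X)$, where $F$ has smoothness $s\ge1$ on $L^2[0,1]$. Each of $n$ curves is observed with subexponential noise at $N$ independent random times, whose unknown density is bounded below. The curves are Hölder continuous of order $\beta\ge1/2$, and their Hölder norm has $2s$ moments. For $N\ge(\log n)^{2\beta+1}$, the optimal mean squared error over the class of scalar targets has the exact order
$$
n^{-1}+\max_{k\ge2}\,(nN^k)^{-2k\beta/(2k\beta+k-1)}+N^{-2s\beta/(2\beta+1)}.
$$
For function-valued targets, the middle term becomes $(nN)^{-2\beta/(2\beta+1)}$. In each case an explicit estimator, which uses $\beta$ and $s$, attains the rate, and one fixed target shows that it cannot be improved. The boundary $N\asymp n^{1/(2\beta)}$ known for the mean therefore holds for the whole class of function-valued targets if and only if $s\ge2\beta+1$. For scalar targets the boundary decreases with $s$ until it stops at $n^{1/(8\beta)}$. Beyond these boundaries, the estimator is asymptotically equivalent to the average of $F$ over the unobserved curves.

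*MSC2020 subject classifications.* Primary 62R10; secondary 62C20, 62G20.

*Key words and phrases.* Bias reduction, minimax rate, phase transition, pre-smoothing, smooth functional.

## 1. Introduction

Most procedures in functional data analysis (FDA) are designed for a sample of $n$ curves, whereas the data consist of $N$ noisy measurements of each curve. It is therefore a basic question how large $N$ must be before the measurements are as useful as the curves. For the mean and covariance functions, this question has been studied extensively [Cai and Yuan (2011), Hall, Müller and Wang (2006), Li and Hsing (2010), Yao, Müller and Wang (2005)].

Zhang and Wang (2016) turned the answer into a classification. They call the data dense when the root-$n$ rate is attained, and ultra-dense when the asymptotic bias vanishes as well. For local linear estimators of a twice differentiable mean or covariance, the boundary lies at $N\asymp n^{1/4}$. They also point out that the classification depends on the target, and they raise the question of what dense functional data ought to mean. Later work has located the boundary for other losses and for other second-order targets, including principal components and linear regression [Berger, Hermann and Holzmann (2023), Yan and Yao (2026a, 2026b)].

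Many quantities of interest are not determined by two moments. Examples include higher moments, characteristic functionals, kernel mean embeddings, robust losses and averages of a nonlinear prediction rule. Each has the form $\theta_F=EF(X)$ for a known map $F$ of the curve $X$. A common approach is to reconstruct every curve and then treat the reconstructions as exact [Wynne and Duncan (2022), Zhang and Chen (2007)], which requires a large $N$. When $N$ is bounded, the law of $X$ is not even identified [Zhu and Wang (2023)]. To our knowledge, no general minimax theory covers the range in between.

We provide such a theory for paths of smoothness $\beta\ge1/2$ and maps $F$ of smoothness $s\ge1$. Under the conditions in Appendix A, and for $N\ge(\log n)^{2\beta+1}$, we find the optimal risk up to constants, both for scalar and for function-valued $F$ on $L^2$. The boundary of dense data for these two classes is
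$$
N\asymp n^{\max\{\frac1{8\beta},\frac{2\beta+1}{2\beta s}\}}
\qquad\text{and}\qquad
N\asymp n^{\max\{\frac1{2\beta},\frac{2\beta+1}{2\beta s}\}},
$$
respectively. Optimality refers to the class, so a particular target may be easier. Each class, however, contains a fixed target that is as hard as the whole class throughout this range of $n$ and $N$.

Three consequences are easiest to describe for $\beta=2$. First, the boundary $n^{1/4}$ is not special to the mean and covariance: it suffices for every target with $s\ge5$. For each $s<5$ it fails, even for a scalar target. Second, scalar targets with $s\ge20$ need only $n^{1/16}$ measurements per curve, and a lagged second moment already needs that many. A curve-by-curve smoother that is to serve all these targets needs at least $n^{5/8}$. Third, the non-dense range splits into phases indexed by a polynomial degree, and their number grows without bound with $s$.

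The closest earlier work concerns a smooth functional of a single unknown signal [Ibragimov, Nemirovskii and Khas'minskii (1986), Koltchinskii and Li (2023), Koltchinskii and Zhilova (2021), Nemirovski (2000)]. From it we take the Taylor expansion with sample splitting, and the use of a sum of bumps as a difficult functional. Truncating multilinear terms across resolution levels goes back to Kerkyacharian and Picard (1996) and Robins et al. (2008), and the exponent for degree two is that of Bickel and Ritov (1988). Populations of finite-dimensional parameters are treated by Tian, Kong and Valiant (2017), Bonhomme, Jochmans and Weidner (2024) and Lee and Kennedy (2026).

A population of curves raises two further issues. Averaging over subjects reduces variance but not bias, so each curve must be expanded to resolutions much finer than the spacing of its measurements. Also, a lower bound must hide a change in $\theta_F$ from $n$ independent subjects at once. We achieve this with laws built from Gaussian random tensors, and with the soft covering idea of information theory [Han and Verdú (1993), Wyner (1975)].

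Section 2 describes the model and the estimator. Section 3 gives the rates, and Section 4 derives the partition of functional data and asymptotic normality. Section 5 concludes. Assumptions and proofs are in the Appendices.

## 2. Methodology

Let $X_1,\dots,X_n$ be independent copies of a random continuous function $X$ on $[0,1]$. We observe
$$
Y_{ij}=X_i(T_{ij})+e_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,N, \tag{2.1}
$$
together with the times $T_{ij}$. The times have an unknown density $f\ge m_f>0$, and the law of the errors is also unknown. Let $\mathcal P$ be the set of models that satisfy (A1)–(A3) in Appendix A.

We write $a\preceq b$ if $a\le Cb$, where $C$ depends only on $\beta$, $s$ and the constants and wavelets in Appendix A. We write $a\asymp b$ if $a\preceq b\preceq a$. Bounds are asserted for all $n$ larger than a constant of the same kind.

Let $\mathbb E$ be $L^2[0,1]$ or $C[0,1]$, and let $\mathbb H$ be a separable Hilbert space. Fix $s\ge1$ and put $m=\lceil s\rceil-1$. A map $F:\mathbb E\to\mathbb H$ is called *$s$-smooth* if it is $m$ times Fréchet differentiable and, in operator norm,
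$$
\max_{0\le k\le m}\|D^kF(0)\|\le1,\qquad \|D^mF(x)-D^mF(y)\|\le\|x-y\|^{s-m}. \tag{2.2}
$$
We consider three classes of $s$-smooth maps:

- $\mathcal F_{\rm sc}$, with $\mathbb E=L^2$ and $\mathbb H=\mathbb R$;
- $\mathcal F_{\rm fn}$, with $\mathbb E=L^2$ and arbitrary $\mathbb H$;
- $\mathcal F_{\rm sup}$, with $\mathbb E=C[0,1]$ under the supremum norm and arbitrary $\mathbb H$.

Up to scaling, the first class contains $\cos\langle x,u\rangle$, $\exp(-\|x-u\|_2^2)$ and $(1+\|x-u\|_2^2)^{1/2}$. The second contains the tensor powers $x^{\otimes k}$ with $k\le s$, which give the mean function and the higher moment functions. The third also contains point evaluations and the soft maximum $\log\int e^{x(t)}dt$.

The target, its infeasible empirical version and its minimax risk are
$$
\theta_F=EF(X),\qquad \bar F=\frac1n\sum_{i=1}^nF(X_i),\qquad R(F)=\inf_{\tilde\theta}\sup_{\mathcal P}E\|\tilde\theta-\theta_F\|^2 .
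$$
The estimator is built in three steps.

*Step 1: uniform times.* Let $M=nN$, and cut $[0,1]$ into $B=\lfloor m_fM/(160\log M)\rfloor$ equal bins. Shuffle all $M$ observations at random, and draw $\lfloor m_fM/2\rfloor$ independent uniform variables on $[0,1]$. Pair each of them in turn with the first unused observation in the same bin, and let it replace the time of that observation. Each subject keeps its first $N_0=\lfloor m_fN/4\rfloor$ pairs $(U,Y)$. The step *fails* if a bin is exhausted or a subject receives fewer than $N_0$ pairs.

*Step 2: pilot and residuals.* Let $V_l$ be the wavelet spaces of dimension $2^l$ described in Appendix A, and put $\eta=(\log M/M)^{1/2}$. Let $l_-$ and $l_+$ be the smallest integers with
$$
2^{l_-}\ge N^{1/(2\beta+1)},\qquad 2^{-\beta l_+}\le\eta .
$$
Set $W_{l_-}=V_{l_-}$, and $W_l=V_l\ominus V_{l-1}$ for $l_-<l\le l_+$. Split the pairs of subject $i$ into groups $a=0,\dots,m$ of size $N'=\lfloor N_0/(m+1)\rfloor$. With $\psi$ running over the orthonormal basis of $W_l$, define
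$$
\hat X_{il}^{(a)}=\sum_\psi\Big\{\frac1{N'}\sum_{(U,Y)\in\text{group }a}Y\psi(U)\Big\}\psi .
$$
The pilot is $\tilde X_i=\hat X_{il_-}^{(0)}$. For $a\ge1$, the residual pieces are $\hat\Delta^{(a)}_{il_-}=\hat X^{(a)}_{il_-}-\tilde X_i$, and $\hat\Delta^{(a)}_{il}=\hat X^{(a)}_{il}$ for $l>l_-$.

*Step 3: truncated expansion.* Let $\kappa=1$ for $\mathcal F_{\rm sc}$ and $\kappa=0$ for the other two classes. For $\mathbf l=(l_1,\dots,l_k)\in\{l_-,\dots,l_+\}^k$, write $|\mathbf l|=\sum_al_a$ and define
$$
b_{\mathbf l}=2^{-\beta|\mathbf l|},\qquad v_{\mathbf l}=N^{-k}2^{|\mathbf l|-\kappa\max\mathbf l},\qquad \mathcal L_k=\{\mathbf l:v_{\mathbf l}\le nb_{\mathbf l}^2\}.
$$
The pseudo-value of subject $i$ and the estimator are
$$
\hat F_i=F(\tilde X_i)+\sum_{k=1}^m\frac1{k!}\sum_{\mathbf l\in\mathcal L_k}D^kF(\tilde X_i)\big[\hat\Delta^{(1)}_{il_1},\dots,\hat\Delta^{(k)}_{il_k}\big],
\qquad \hat\theta_F=\frac1n\sum_{i=1}^n\hat F_i. \tag{2.3}
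$$
If Step 1 fails, all pseudo-values are set to zero.

Here $b_{\mathbf l}$ measures the bias caused by omitting a term, and $v_{\mathbf l}$ measures the variance of that term for one subject. A term is kept when its variance, after averaging over subjects, is at most its squared size.

## 3. Rates of convergence

### 3.1. Scalar targets

Define
$$
a_k=(nN^k)^{-2k\beta/(2k\beta+k-1)},\qquad r_{\rm sc}=\max_{k\ge2}a_k+N^{-2s\beta/(2\beta+1)} .
$$
Since $a_k\le N^{-2k\beta/(2\beta+1)}$, only the degrees $k<s$ affect the order of $r_{\rm sc}$.

**THEOREM 3.1.** *Assume* (A1)–(A3), *with $\beta\ge1/2$, $s\ge1$ and $N\ge(\log n)^{2\beta+1}$.*

(a) *For every $F\in\mathcal F_{\rm sc}$,*
$$
\sup_{\mathcal P}E(\hat\theta_F-\theta_F)^2\preceq n^{-1}+r_{\rm sc}.
$$

(b) *There is $F_{\rm sc}\in\mathcal F_{\rm sc}$, not depending on $n$ or $N$, such that $R(F_{\rm sc})\asymp n^{-1}+r_{\rm sc}$.*

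The term of degree two is already present for an elementary target.

**PROPOSITION 3.1.** *Let $F_{\rm lag}(x)=\int_0^{1/2}x(t)x(t+1/2)\,dt$. Under* (A1)–(A3), *for every $N\ge1$,*
$$
R(F_{\rm lag})\succeq(nN^2)^{-4\beta/(4\beta+1)}.
$$

**REMARK 1.** (i) Suppose that $N\asymp n^c$ with $c>0$. A comparison of exponents shows that $a_{k+1}\preceq a_k$ if and only if
$$
c\ge c_k=\frac1{(2\beta+1)k(k+1)-2k-1}.
$$
The $c_k$ decrease to zero, and $c_2<1/(8\beta)$. Among $n^{-1}$ and the $a_k$, the largest is thus $a_2$ for $c_2<c<1/(8\beta)$, and $a_k$ for $c_k<c<c_{k-1}$ when $k\ge3$. Any given one of these phases appears in Theorem 3.1 once $s$ is large enough. For $\beta=2$, the transitions occur at $c=1/16,\ 1/25,\ 1/53,\ 1/91,\dots$.

(ii) The last term of $r_{\rm sc}$ does not involve $n$. Within the range of the theorem, which allows $n$ to be as large as $\exp(N^{1/(2\beta+1)})$, recruiting more subjects does not reduce it.

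(iii) All our lower bounds are proved with uniform times and Gaussian errors of known variance. Ignorance of the design density and of the error law therefore has no effect on the rate.

(iv) Observations can be discarded, so $R(F)$ is nonincreasing in the number of measurements of each subject. The same rates therefore hold for unequal numbers $N_i\asymp N$.

### 3.2. Function-valued targets

Define
$$
\begin{aligned}
r_{\rm fn}&=(nN)^{-2\beta/(2\beta+1)}+N^{-2s\beta/(2\beta+1)},\\
r_{\rm sup}&=(nN)^{-2\beta/(2\beta+1)}+(\log N)^sN^{-2s\beta/(2\beta+1)}.
\end{aligned}
$$

**THEOREM 3.2.** *Let the assumptions of Theorem* 3.1 *hold.*

(a) *For every $F\in\mathcal F_{\rm fn}$, $\sup_{\mathcal P}E\|\hat\theta_F-\theta_F\|^2\preceq n^{-1}+r_{\rm fn}$.*

(b) *There is $F_{\rm fn}\in\mathcal F_{\rm fn}$, not depending on $n$ or $N$, such that $R(F_{\rm fn})\asymp n^{-1}+r_{\rm fn}$.*

Smoothness in the supremum norm is a much weaker requirement on $F$. It costs at most a logarithmic factor in one term.

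**THEOREM 3.3.** *Let the assumptions of Theorem* 3.1 *hold.*

(a) *For every $F\in\mathcal F_{\rm sup}$, $\sup_{\mathcal P}E\|\hat\theta_F-\theta_F\|^2\preceq n^{-1}+r_{\rm sup}$.*

(b) *There is a real-valued $F_{\rm sup}\in\mathcal F_{\rm sup}$, not depending on $n$ or $N$, such that $R(F_{\rm sup})\succeq n^{-1}+r_{\rm fn}$.*

**REMARK 2.** The minimax rate for the mean function is $n^{-1}+(nN)^{-2\beta/(2\beta+1)}$ [Cai and Yuan (2011)]. By Theorem 3.2, passing from the mean to all $s$-smooth targets on $L^2$ adds exactly one term. If $N$ grows as a power of $n$, this term is negligible for large $s$. No sufficiently smooth target then has a slower rate than the mean.

## 4. Partition of functional data and asymptotic normality

The rates lead to a partition that does not refer to any particular estimator. We call a sequence $N=N_n$ *dense* for a class $\mathcal F$ if $\sup_{F\in\mathcal F}R(F)=O(n^{-1})$. We call it *ultra-dense* if the estimator based on the true curves can be reproduced, that is, if
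$$
\sup_{F\in\mathcal F}\inf_{\tilde\theta}\sup_{\mathcal P}E\|\tilde\theta-\bar F\|^2=o(n^{-1}).
$$
Put
$$
N^*=\begin{cases}
n^{\max\{1/(8\beta),\,(2\beta+1)/(2\beta s)\}}&\text{for }\mathcal F_{\rm sc},\\
n^{\max\{1/(2\beta),\,(2\beta+1)/(2\beta s)\}}&\text{for }\mathcal F_{\rm fn},\\
n^{1/(2\beta)}&\text{for }\mathcal F_{\rm sup}\text{ with }s>2\beta+1.
\end{cases} \tag{4.1}
$$

**THEOREM 4.1.** *Assume* (A1)–(A3), *with $\beta\ge1/2$ and $s\ge1$. In each case of* (4.1), *the data are dense if and only if $\liminf N/N^*>0$. They are ultra-dense if and only if $N/N^*\to\infty$.*

Table 1 gives the boundaries for $\beta=2$.

TABLE 1. *The exponent of $n$ in $N^*$ when $\beta=2$*

| | $s=1$ | $s=2$ | $s=5$ | $s=10$ | $s\ge20$ |
|---|---|---|---|---|---|
| Scalar targets | 5/4 | 5/8 | 1/4 | 1/8 | 1/16 |
| Function-valued targets | 5/4 | 5/8 | 1/4 | 1/4 | 1/4 |

For ultra-dense data, the pseudo-values can be used in first-order inference as if they were the $F(X_i)$.

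**THEOREM 4.2.** *In any case of Theorem* 4.1, *let $N/N^*\to\infty$, and fix a model in $\mathcal P$.*

(a) *For each $F$ in the class, $\sqrt n(\hat\theta_F-\theta_F)$ converges in distribution in $\mathbb H$ to a centered Gaussian element with the covariance of $F(X)$.*

(b) *If $F$ is real-valued and $\operatorname{Var}F(X)>0$, then $\sqrt n(\hat\theta_F-\theta_F)/\hat\sigma_F\xrightarrow{d}\mathcal N(0,1)$, where $\hat\sigma_F^2$ is the sample variance of the $\hat F_i$.*

(c) *Fix $p\ge2$, and let $F$ satisfy the definition of the class with $\mathbb E^p$ in place of $\mathbb E$. Form the pseudo-value in* (2.3) *from the stacked pilots and residuals of each $p$-tuple of distinct subjects. The average of these pseudo-values differs by $o_p(n^{-1/2})$ from the U-statistic with kernel $F$ based on the true curves.*

Pre-smoothing cannot replace the correction terms in (2.3).

**PROPOSITION 4.1.** *Let $s\ge2$, and let $\check X_i\in L^2$ be obtained by applying a common rule to the data of subject $i$ alone. The rule may depend on $n$, $N$ and $\beta$, but not on $F$. For all large $N$,*
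$$
\sup_{F\in\mathcal F_{\rm sc}}\sup_{\mathcal P}E\Big\{\frac1n\sum_{i=1}^nF(\check X_i)-\theta_F\Big\}^2\succeq N^{-4\beta/(2\beta+1)}.
$$

**REMARK 3.** (i) However large $s$ is, such a rule needs $N\succeq n^{1/2+1/(4\beta)}$ to reach the root-$n$ rate over the class.

(ii) If $N$ is fixed, some infinitely smooth targets are not identified. Take $N+1$ small smooth bumps with disjoint supports, and give them uniformly random signs, conditioned on the product of the signs being $+1$ or $-1$. Any $N$ signs are independent and uniform in both cases, so the data have the same law. A smooth $F$ separates the two finite sets of curves.

## 5. Conclusion

For the smooth targets considered here, the meaning of dense functional data is decided by three things: the smoothness of the paths, the smoothness of $F$, and the spaces between which $F$ acts. The boundary familiar from the mean is sufficient for all targets that are smooth enough. It is far from necessary for very smooth scalar targets on $L^2$, and it is insufficient for rougher ones.

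Several questions remain open. For $N<(\log n)^{2\beta+1}$, monotonicity gives $R(F_{\rm sc})\succeq(\log n)^{-2s\beta}$, but we have not found the exact order. Theorem 3.3 leaves a logarithmic gap in one term. The estimator uses $\beta$, $s$ and $m_f$, and we have not studied adaptation or finite-sample performance. Strongly unequal $N_i$ would also require weighting the subjects, as Zhang and Wang (2016) do for the mean and covariance.

## APPENDIX A: ASSUMPTIONS

### A.1. Time points, curves and errors

Let $d=\lceil\beta\rceil-1$, and define the Hölder norm
$$
\|x\|_{(\beta)}=\sum_{q=0}^d\|x^{(q)}\|_\infty+\sup_{t\ne t'}\frac{|x^{(d)}(t)-x^{(d)}(t')|}{|t-t'|^{\beta-d}}.
$$
The constants $L>0$ and $m_f\in(0,1]$ are fixed.

(A1) The families $\{X_i\}$, $\{T_{ij}\}$ and $\{e_{ij}\}$ are mutually independent, and each is i.i.d. The times have a density $f\ge m_f$ on $[0,1]$.

(A2) $E\|X\|_{(\beta)}^{2s}\le L^{2s}$.

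(A3) $Ee_{ij}=0$ and $E\exp(|e_{ij}|/L)\le2$.

No smoothness of $f$ is needed. Since the targets depend on the whole law of $X$, (A2) restricts the paths and not only the mean and covariance.

### A.2. Wavelets

We use the orthonormal wavelets on $[0,1]$ of Cohen, Daubechies and Vial (1993), with more than $\beta$ continuous derivatives and vanishing moments. Let $P_l$ be the orthogonal projection onto $V_l$. The following properties are standard.

(W1) The orthonormal bases of $V_l$ and of $V_l\ominus V_{l-1}$ have at most $2^l$ elements and satisfy $\sup_t\sum_\psi|\psi(t)|\preceq2^{l/2}$.

(W2) $\|P_lx\|_\infty\preceq\|x\|_\infty$ and $\|x-P_lx\|_\infty\preceq2^{-\beta l}\|x\|_{(\beta)}$.

(W3) The interior wavelets $2^{l/2}\psi_0(2^lt-q)$ are orthonormal over all $l$ and $q$. The function $\psi_0$ has compact support and finite Hölder norm of order $\beta$.

## APPENDIX B: UPPER BOUNDS

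The assumptions of Theorem 3.1 hold throughout this appendix. In particular $N\ge(\log n)^2$, which gives $\eta^2\preceq1/(n\log n)$. We write $r$ for $r_{\rm sc}$, $r_{\rm fn}$ or $r_{\rm sup}$, according to the class.

### B.1. Reduction to uniform times

Call $(U,T^*,e^*)$ an *ideal triple* if $U$ is uniform, $T^*$ given $U$ follows $f$ conditioned on the bin of $U$, and $e^*$ is an independent error. An *ideal sample* gives subject $i$ a set of $N_0$ pairs $(U,X_i(T^*)+e^*)$, formed from i.i.d. ideal triples that are independent of the curves.

**LEMMA 1.** *The failure of Step* 1 *is independent of the curves and has probability $O(n^{-2})$. There is an ideal sample that coincides with the output of Step* 1 *whenever that step succeeds.*

PROOF. Failure depends only on the times and on the auxiliary randomization. Put $w=m_fM/B\ge160\log M$. The number of observations in a bin is binomial with mean at least $w$. The number of uniform variables in it is binomial with mean at most $w/2$. Comparing both with $3w/4$ by Chernoff's bounds shows that some bin is exhausted with probability at most $2Be^{-w/32}\le2M^{-4}$.

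The shuffled list of pairs $(T,e)$ is i.i.d., and it is independent of the shuffling permutation. Extend it to an infinite i.i.d. list, and carry out the pairing in that list. Given the uniform variables and the bin labels of the list, the paired positions are determined and distinct. The resulting triples are therefore i.i.d. ideal triples.

Now condition on the list, the uniform variables and the curves. If all paired positions are at most $M$, their original indices $(i,j)$ form a uniformly random ordered sample without replacement. Otherwise, assign indices by an independent sample of this kind. The indices so defined are independent of the triples and the curves.

The number of indices belonging to a given subject is hypergeometric, with mean at least $m_fN/3$. By Hoeffding's (1963) inequality, some subject receives fewer than $N_0$ with probability at most $n\exp(-m_f^2N/72)=O(n^{-2})$. Supplying any missing triples independently produces the ideal sample. □

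### B.2. Bias and variance of a pseudo-value

Norms of curves are those of $\mathbb E$ unless indicated otherwise.

**LEMMA 2.** *Let $A:W_{l_1}\times\dots\times W_{l_k}\to\mathbb H$ be $k$-linear. Let $\xi_a\in W_{l_a}$ be independent and centered, with $E\langle\xi_a,u\rangle^2\le w\|u\|_2^2$ for all $u$. Then*
$$
E\|A[\xi_1,\dots,\xi_k]\|^2\preceq\|A\|^2w^k2^{|\mathbf l|-\kappa\max\mathbf l}.
$$

PROOF. The covariance of $\xi_1\otimes\dots\otimes\xi_k$ is the tensor product of the individual covariances, so it is at most $w^k$ times the identity. The left side is therefore at most
$$
w^k\sum_{\psi_1,\dots,\psi_k}\|A[\psi_1,\dots,\psi_k]\|^2,
$$
where $\psi_a$ runs over the basis of $W_{l_a}$.

If $\kappa=1$, then $A$ is scalar and $\mathbb E=L^2$. Fix all arguments except one of the highest level. The sum over that argument is the squared norm of a linear functional, and it is at most $\|A\|^2$. There are at most $2^{|\mathbf l|-\max\mathbf l}$ choices for the other arguments.

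If $\kappa=0$, let $u_a$ be the sum of the basis of $W_{l_a}$ with random signs, all signs being independent. The sum above equals $E\|A[u_1,\dots,u_k]\|^2$, and $\|u_a\|\preceq2^{l_a/2}$ by (W1). □

Consider one subject of the ideal sample, and drop the index $i$. Let $\mathcal G$ be the $\sigma$-field generated by $X$ and group $0$.

**LEMMA 3.** *Uniformly over the class and over $\mathcal P$,*
$$
E\|E(\hat F\mid\mathcal G)-F(X)\|^2\preceq\eta^2+r,\qquad E\|\hat F-E(\hat F\mid\mathcal G)\|^2\preceq n(\eta^2+r).
$$

PROOF. Put $\Lambda=1+\|X\|_{(\beta)}$, $\gamma=\beta/(2\beta+1)$ and $\varepsilon=N^{-\gamma}$. Let $\tau=1$ if $\mathbb E=L^2$, and $\tau=(\log N)^{1/2}$ if $\mathbb E=C[0,1]$.

*The pieces.* We have $E(Y\mid U,X)=X^\circ(U)$, where $X^\circ$ is the step function of $f$-weighted bin averages of $X$. Since $\beta\ge1/2$,
$$
\|X^\circ-X\|_\infty\le\Lambda B^{-1/2}\preceq\Lambda\eta.
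$$
As $\eta\preceq2^{-\beta l}$ for $l\le l_+$, (W2) gives
$$
\|P_lX^\circ-X\|_\infty\preceq\Lambda2^{-\beta l},\qquad l_-\le l\le l_+. \tag{B.1}
$$

Write $\hat\Delta_l^{(a)}=\Delta_l+\xi_l^{(a)}$, where $\Delta_l$ is the conditional mean given $\mathcal G$. Then $\Delta_{l_-}=P_{l_-}X^\circ-\tilde X$, and $\Delta_l=(P_l-P_{l-1})X^\circ$ for $l>l_-$. Hence $\sum_l\Delta_l=P_{l_+}X^\circ-\tilde X$. Given $\mathcal G$, the groups $a=1,\dots,m$ are independent. Since $E(Y^2\mid U,X)\preceq\Lambda^2$,
$$
E\{\langle\xi_l^{(a)},u\rangle^2\mid\mathcal G\}\preceq\Lambda^2\|u\|_2^2/N. \tag{B.2}
$$
The same bound holds with $\sum_l\xi_l^{(a)}$ in place of $\xi_l^{(a)}$.

For a basis function $\psi$ of $V_{l_-}$ and an integer $q\ge2$, (A3) and (W1) give
$$
E\{|Y\psi(U)|^q\mid X\}\le q!\,(C\Lambda)^q2^{(q-2)l_-/2}.
$$
Also $2^{l_-}\le2N^{1/2}$. By Bernstein's inequality, given $X$, each coefficient of $\Delta_{l_-}$ exceeds $C\Lambda\{(z/N)^{1/2}+zN^{-3/4}\}$ in absolute value with probability at most $2e^{-z}$. For the $L^2$ norm, apply Minkowski's inequality to the sum of the squared coefficients. For the supremum norm, use a union bound and (W1). Since $(2^{l_-}/N)^{1/2}\asymp\varepsilon$, both cases yield
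$$
E(\|\Delta_{l_-}\|^{2s}\mid X)\preceq(\Lambda\tau\varepsilon)^{2s}.
$$

Thus $\Gamma=\Lambda+\|\Delta_{l_-}\|/(\tau\varepsilon)$ is $\mathcal G$-measurable and satisfies $E\Gamma^{2s}\preceq1$. Moreover $\|\tilde X\|\preceq\Gamma$, and (2.2) implies $\|D^kF(x)\|\preceq(1+\|x\|)^{s-k}$ for $k\le m$. Therefore
$$
\|D^kF(\tilde X)\|\preceq\Gamma^{s-k},\qquad\|\Delta_{l_-}\|\preceq\Gamma\tau2^{-\beta l_-},\qquad\|\Delta_l\|\preceq\Gamma2^{-\beta l}\quad(l>l_-). \tag{B.3}
$$

*Bias.* By (B.1), $\|F(P_{l_+}X^\circ)-F(X)\|\preceq\Lambda^s\eta$. The Taylor polynomial of order $m$ at $\tilde X$ approximates $F(P_{l_+}X^\circ)$ with error at most $\|\sum_l\Delta_l\|^s\preceq(\Gamma\tau\varepsilon)^s$. By multilinearity and conditional independence, $E(\hat F\mid\mathcal G)$ is this polynomial with the terms $\mathbf l\notin\mathcal L_k$ removed.

The level $l_-$ belongs to $\mathcal L_1$, so no omitted first-order term carries a factor $\tau$. With $\tau_1=1$ and $\tau_k=\tau^k$ for $k\ge2$, (B.3) gives
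$$
\|E(\hat F\mid\mathcal G)-F(X)\|\preceq\Gamma^s\Big\{\eta+(\tau\varepsilon)^s+\sum_{k=1}^m\tau_k\sum_{\mathbf l\notin\mathcal L_k}b_{\mathbf l}\Big\}. \tag{B.4}
$$

*Variance.* After conditional centering, the term $\mathbf l$ of (2.3) is a sum over the nonempty sets $S\subset\{1,\dots,k\}$. The summand for $S$ has arguments $\xi_{l_a}^{(a)}$ for $a\in S$ and $\Delta_{l_a}$ for $a\notin S$. By Lemma 2, (B.2) and (B.3), its conditional second moment is at most a constant times
$$
\Gamma^{2s}\tau_k^2\;2^{-\kappa\max_{a\in S}l_a}\prod_{a\in S}\frac{2^{l_a}}N\prod_{a\notin S}2^{-2\beta l_a}.
$$
The definition of $l_-$ gives $2^{-2\beta l}\le(2^l/N)2^{-(l-l_-)}$ for $l\ge l_-$. Also,
$$
\max\mathbf l\le\max_{a\in S}l_a+\sum_{a\notin S}(l_a-l_-).
$$
The conditional second moment is therefore $\preceq\Gamma^{2s}\tau_k^2v_{\mathbf l}$. Hence the centered term has root mean square $\preceq\tau_kv_{\mathbf l}^{1/2}$.

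*Summation.* We first treat the case $k=\kappa=1$. Here every level is kept, because $2^{-2\beta l_+}\ge4^{-\beta}\eta^2\ge1/M$. The whole centered first-order part is $DF(\tilde X)[\sum_l\xi_l^{(1)}]$. By (B.2), its second moment is $\preceq1/N\le n\eta^2$.

For the other cases, (B.4), Minkowski's inequality and the definition of $\mathcal L_k$ reduce both assertions of the lemma to
$$
\Sigma_k:=\tau_k\sum_{\mathbf l}\min\{b_{\mathbf l},(v_{\mathbf l}/n)^{1/2}\}\preceq r^{1/2}. \tag{B.5}
$$

Let $\kappa=1$ and $k\ge2$, so that $\tau=1$. Put $z=|\mathbf l|$ and $u=k\max\mathbf l-|\mathbf l|\ge0$. At most $(u+1)^k$ indices share a given pair $(z,u)$, and for each of them the summand is
$$
\min\big\{2^{-\beta z},\ (nN^k2^{u/k})^{-1/2}2^{(1-1/k)z/2}\big\}.
$$
The first expression decreases geometrically in $z$, and the second increases geometrically. The sum over $z$ is thus of the order of their value at the crossing point. It follows that
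$$
\Sigma_k\preceq\sum_{u\ge0}(u+1)^k(nN^k2^{u/k})^{-\beta/(2\beta+1-1/k)}\preceq a_k^{1/2}.
$$

Let $\kappa=0$. The same geometric summation gives $\Sigma_1\preceq(nN)^{-\gamma}$. For $k\ge2$, there are $O(\log^kM)$ indices, and each summand is at most $(nN^k)^{-\gamma}$. Hence $\Sigma_k\preceq(nN^2)^{-\gamma}\log^{2k}M$. If $N\ge n^{1/(2s)}$, this is $\preceq(nN)^{-\gamma}$. Otherwise it is $\preceq n^{-\gamma/2}\le\varepsilon^s$. This proves (B.5). □

PROOF OF THEOREMS 3.1(a), 3.2(a) AND 3.3(a). In the ideal sample, the subjects are i.i.d., and $\hat\theta_F-\bar F$ is the sum of two averages. The average of $E(\hat F_i\mid\mathcal G_i)-F(X_i)$ has second moment $\preceq\eta^2+r$, by Jensen's inequality and Lemma 3. The average of the independent centered terms $\hat F_i-E(\hat F_i\mid\mathcal G_i)$ satisfies the same bound.

Since $E\|F(X)\|^2\preceq1$, Lemma 1 shows that the failure event contributes $O(n^{-2})$. Thus, for the actual estimator,
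$$
E\|\hat\theta_F-\bar F\|^2\preceq r+\frac1{n\log n}. \tag{B.6}
$$
Finally, $E\|\bar F-\theta_F\|^2\preceq n^{-1}$. □

## APPENDIX C: LOWER BOUNDS

We take $f\equiv1$ and $\mathcal N(0,\sigma^2)$ errors, with a fixed $\sigma>0$ for which (A3) holds. Two classical results are used.

The first is the two-point bound [Tsybakov (2009), Theorem 2.2]. Suppose that the laws of the full data under two models have $\chi^2$ or Kullback–Leibler divergence at most $C$. Then the larger of the two mean squared errors of any estimator is at least a positive constant, depending on $C$, times the squared distance between the two targets.

The second is the regression bound of Stone (1982). For $n'$ observations with uniform design and Gaussian errors, the minimax squared $L^2$ risk over $\{x:\|x\|_{(\beta)}\le L\}$ is at least a constant times $(n')^{-2\beta/(2\beta+1)}$.

### C.1. Curves with random signs

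Let $g_1,\dots,g_D$ have disjoint supports, and put $x_\omega=\sum_c\omega_cg_c$ for $\omega\in\{-1,1\}^D$. For two laws $\pi_\pm$ of $\omega$, with expectations $E_\pm$, define
$$
\hat\pi_\pm(S)=E_\pm\prod_{c\in S}\omega_c,\qquad\Psi(\lambda)=\sum_{S\subset\{1,\dots,D\}}\{\hat\pi_+(S)-\hat\pi_-(S)\}^2\lambda^{|S|}.
$$

**LEMMA 4.** *Suppose that $\|x_\omega\|_{(\beta)}\le L$ for all $\omega$, that $N\|g_c\|_2^2/\sigma^2\le\lambda$ for all $c$, and that $\Psi(\lambda)\le10/n$. Then*
$$
R(F)\succeq\|E_+F(x_\omega)-E_-F(x_\omega)\|^2.
$$

PROOF. Let $\pi_0$ be the uniform law of $\omega$. Let $Q_0$ and $Q_\pm$ be the laws of the data of one subject when $X=x_\omega$ and $\omega$ has law $\pi_0$ or $\pi_\pm$. Put
$$
z_c=\sigma^{-2}\sum_{j=1}^NY_jg_c(T_j),\qquad w_c=\sigma^{-2}\sum_{j=1}^Ng_c(T_j)^2.
$$
Since the supports are disjoint,
$$
q_\pm:=\frac{dQ_\pm}{dQ_0}=E_\pm\prod_c(1+\omega_c\tanh z_c)=\sum_S\hat\pi_\pm(S)\prod_{c\in S}\tanh z_c.
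$$

Under $\pi_0$ and given the times, $z_c=w_c\omega_c+w_c^{1/2}\zeta_c$, with independent standard normal variables $\zeta_c$. The $z_c$ are then independent and symmetric, so the products for different sets $S$ are orthogonal. Moreover, $\tanh z_c$ is the posterior mean of $\omega_c$. Hence, still given the times,
$$
E\tanh^2z_c=E(\omega_c\tanh z_c)=E\tanh(w_c+w_c^{1/2}\zeta_c)\le w_c,
$$
because $\tanh$ is odd and 1-Lipschitz. Disjointness of the supports also gives
$$
E\prod_{c\in S}w_c=N(N-1)\cdots(N-|S|+1)\prod_{c\in S}\frac{\|g_c\|_2^2}{\sigma^2}\le\lambda^{|S|}.
$$
Therefore $\int(q_+-q_-)^2dQ_0\le\Psi(\lambda)$.

Now give $\omega$ the laws $(\pi_0+\pi_\pm)/2$. The corresponding densities $(1+q_\pm)/2$ are at least $1/2$, so their $\chi^2$ divergence is at most $\Psi(\lambda)/2\le5/n$. For $n$ subjects it is at most $e^5$. The two targets differ by $\{E_+F(x_\omega)-E_-F(x_\omega)\}/2$, and the two-point bound applies. □

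We next fix the functions $g_c$. For each large $l$, let $K=K_l=2^{l-l_0}$. If the constant $l_0$ is large enough, we can select $m^2+1$ groups of $K$ wavelets $2^{l/2}\psi_0(2^lt-q)$ whose supports are pairwise disjoint and lie in $(1/2,1)$. At each level, reserve $k$ groups for each degree $k=2,\dots,m$, and one further group for Lemma 6.

Put $\rho=\rho_l=c_0K^{-\beta}$, and let the $g_c$ be the selected wavelets multiplied by $\rho K^{-1/2}$. For a small constant $c_0\le\sigma$, every signed sum of these functions within a level has Hölder norm at most $L$. In Lemma 4 we may then take
$$
\lambda=NK^{-2\beta-1}. \tag{C.1}
$$

### C.2. Polynomial targets

**LEMMA 5.** *Let $2\le k\le m$. There is a bounded homogeneous polynomial $F_k$ of degree $k$ on $L^2$, depending only on the coefficients in the groups reserved for $k$, with the following property. At every large level, there are laws $\pi_\pm$ of the signs in these groups such that*
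$$
E_+F_k(x_\omega)-E_-F_k(x_\omega)\ge\rho^k,\qquad\Psi(\lambda)\le10K\lambda^k\quad\text{for }0\le\lambda\le1/K.
$$

PROOF. Fix a level. Let $G=(G_{c_1\cdots c_k})$ be an array of $K^k$ independent standard normal variables, regarded as a $k$-linear form on $\mathbb R^K$. Write $\omega=(\omega',\omega_k)$, where $\omega'=(\omega_1,\dots,\omega_{k-1})$ and each $\omega_a\in\{-1,1\}^K$. Define
$$
Z_c(\omega')=K^{-(k-1)/2}\sum_{c_1,\dots,c_{k-1}}G_{c_1\cdots c_{k-1}c}\,\omega_{1c_1}\cdots\omega_{k-1,c_{k-1}}.
$$
Almost surely, none of these numbers is zero. Under $\pi_\pm$, let $\omega'$ be uniform and set $\omega_{kc}=\pm\operatorname{sign}Z_c(\omega')$. We establish three properties of $G$.

First, $\|G\|\le CK^{1/2}$ with probability tending to one. Indeed, the unit sphere has a $1/(2k)$-net with at most $(4k+1)^K$ points, and $\|G\|$ is at most twice the maximum of $|G|$ over $k$-tuples from this net. A Gaussian union bound gives the claim.

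Second, $K^{-1}\sum_cE_{\omega'}|Z_c(\omega')|\ge1/2$ with probability tending to one. This holds because the summands are i.i.d., with mean $(2/\pi)^{1/2}$ and variance at most one.

Third, we bound $\Psi$. Write a set of coordinates as $S'\cup I$, where $I$ is its part in the last group. Put $h_I=\prod_{c\in I}\operatorname{sign}Z_c$. The difference $\hat\pi_+(S'\cup I)-\hat\pi_-(S'\cup I)$ is zero when $|I|$ is even. When $|I|$ is odd, it is twice the Fourier–Walsh coefficient of $h_I$ at $S'$. In that case $h_I$ is odd in each $\omega_a$, so the coefficient vanishes unless $S'$ meets all of the first $k-1$ groups. Only sets of size at least $k$ therefore contribute, and $\Psi(\lambda)/\lambda^k$ is nondecreasing.

Let $\lambda=1/K$. Obtain $\tilde\omega'$ by multiplying the coordinates of $\omega'$ by independent signs with mean $\lambda$. Expanding $h_I$ in the Fourier–Walsh basis gives
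$$
\Psi(\lambda)=4\sum_{|I|\text{ odd}}\lambda^{|I|}E_{\omega',\tilde\omega'}\{h_I(\omega')h_I(\tilde\omega')\}.
$$
For fixed $\omega'$ and $\tilde\omega'$, the pairs $(Z_c(\omega'),Z_c(\tilde\omega'))$ are independent standard bivariate normal vectors with correlation
$$
\varrho=\prod_{a<k}K^{-1}\langle\omega_a,\tilde\omega_a\rangle.
$$
The expectation of $h_I(\omega')h_I(\tilde\omega')$ over $G$ is thus $\{(2/\pi)\arcsin\varrho\}^{|I|}$. For odd $|I|$, this is a series in odd powers of $\varrho$ whose coefficients are nonnegative and sum to one.

Let $q$ be odd, and expand $(K^{-1}\langle\omega_a,\tilde\omega_a\rangle)^q$ as an average of monomials. In each monomial some coordinate occurs an odd number of times, so its mean lies in $[0,\lambda]$. By independence of the groups, $0\le E\varrho^q\le\lambda^{k-1}$. Consequently,
$$
E_G\Psi(1/K)\le4K^{1-k}\sum_{u\text{ odd}}\binom KuK^{-u}\le4\sinh(1)K^{1-k}\le5K^{1-k}.
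$$
With probability at least $1/2$, we therefore have $\Psi(1/K)\le10K^{1-k}$. By monotonicity, this implies the asserted bound for all $\lambda\le1/K$.

At each large level, fix an array $G_l$ with all three properties. Let $x_{l,a}\in\mathbb R^{K_l}$ be the vector of wavelet coefficients of $x$ in the $a$th reserved group, and set
$$
F_k(x)=\sum_lK_l^{-1/2}G_l[x_{l,1},\dots,x_{l,k}].
$$
Since $k\ge2$, the first property and the inequalities of Cauchy–Schwarz and Bessel show that the associated $k$-linear form is bounded. At level $l$,
$$
F_k(x_\omega)=\rho^kK^{-1}\sum_c\omega_{kc}Z_c(\omega').
$$
The second property now gives the required separation. □

### C.3. A target of finite smoothness

**LEMMA 6.** *There is a constant multiple $F_0$ of a member of $\mathcal F_{\rm sc}$ that vanishes on all functions orthogonal to its reserved groups and has the following property. At every large level, there are laws $\pi_\pm$ of the signs in its group such that*
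$$
E_+F_0(x_\omega)-E_-F_0(x_\omega)=\rho^s,\qquad\Psi(1/40)\le4e^{-K/40}.
$$

PROOF. Draw two lists $\Omega_l^\pm$, each consisting of $J=\lceil e^{K/20}\rceil$ independent uniform points of $\{-1,1\}^K$. Let $\pi_\pm$ be their empirical laws. For $S\ne\emptyset$, the expected value of $\{\hat\pi_+(S)-\hat\pi_-(S)\}^2$ is $2/J$. Hence
$$
E\Psi(1/40)\le2(1+1/40)^K/J\le2e^{-K/40}.
$$
By Hoeffding's inequality, the probability that two of the $2J$ points differ in fewer than $K/4$ coordinates is at most $2J^2e^{-K/8}$, which tends to zero. At each large level, we can therefore fix lists for which this does not happen and $\Psi(1/40)\le4e^{-K/40}$.

The corresponding curves have $L^2$ norm $\rho_l$ and mutual distances at least $\rho_l$. Curves at different levels are orthogonal. Let $\phi$ be infinitely differentiable, with $\phi(0)=1$ and $\phi(z)=0$ for $z\ge1/9$. Define
$$
F_0(x)=\sum_l\sum_{\omega\in\Omega_l^+}\rho_l^s\,\phi\big(\|x-x_\omega\|_2^2/\rho_l^2\big).
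$$
The summands are supported on pairwise disjoint balls of radii $\rho_l/3$. For $k\le m+1$, the $k$th derivative of a summand has norm $\preceq\rho_l^{s-k}$. Its $m$th derivative therefore has a Hölder seminorm of order $s-m$ that is bounded uniformly in $l$.

The series of derivatives of order at most $m$ converge uniformly. Any two points lie in the supports of at most two summands, so $D^mF_0$ also has a bounded Hölder seminorm. Thus a multiple of $F_0$ satisfies (2.2).

A function orthogonal to the reserved groups is at distance at least $\rho_l$ from every center at level $l$, so $F_0$ vanishes there. Finally, $F_0(x_\omega)$ equals $\rho_l^s$ for $\omega\in\Omega_l^+$ and zero for $\omega\in\Omega_l^-$. □

### C.4. Completion of the proofs

Fix an infinitely differentiable function $u_0$ supported in $(0,1/2)$, with $u_0(1/4)\ne0$ and $\|u_0\|_{(\beta)}\le L$. For a small constant $c>0$, the maps
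$$
\begin{aligned}
F_{\rm sc}(x)&=c\Big\{\langle x,u_0\rangle+\sum_{k=2}^mF_k(x)+F_0(x)\Big\},\\
F_{\rm fn}(x)&=c\,\big(x,F_0(x)\big)\in L^2\oplus\mathbb R,\\
F_{\rm sup}(x)&=c\{x(1/4)+F_0(x)\}
\end{aligned}
$$
belong to their respective classes. They do not depend on $n$ or $N$. In $F_{\rm sc}$ and $F_{\rm sup}$, each summand vanishes on the curves used below for the other summands.

PROOF OF THEOREMS 3.1(b), 3.2(b) AND 3.3(b). In view of the upper bounds, it suffices to bound the risk from below by each term of the rate separately.

*The term $n^{-1}$.* Let $X=\pm u_0$, where the plus sign has probability $1/2$ in one model and $(1+n^{-1/2})/2$ in the other. The divergence is bounded even if the $n$ signs are observed. All three targets change by an amount of order $n^{-1/2}$.

*The term $N^{-2s\beta/(2\beta+1)}$.* Use Lemma 6 at the first level with $K\ge40N^{1/(2\beta+1)}$. Then $\lambda\le1/40$ by (C.1), and $K\ge40\log n$. Hence $\Psi(\lambda)\le4/n$. For all three targets, Lemma 4 gives a lower bound of order $\rho^{2s}\asymp N^{-2s\beta/(2\beta+1)}$.

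*The terms $a_k$ for $F_{\rm sc}$.* Only $2\le k\le m$ needs attention. We have
$$
na_k=\big(n^{(k-1)/(2\beta k^2)}/N\big)^{2\beta k^2/(2k\beta+k-1)}. \tag{C.2}
$$
If $N^{k-1}>n$, then (C.2) and $2\beta\ge1$ give $a_k\le n^{-1}$, and there is nothing more to prove.

If $N^{k-1}\le n$, use Lemma 5 at the first level with $K^{2k\beta+k-1}\ge nN^k$. Since $(nN^k)^{2\beta}\ge N^{2k\beta+k-1}$, we have $K^{2\beta}\ge N$, that is, $\lambda\le1/K$. Also $K\lambda^k\le1/n$. Lemma 4 now gives $R(F_{\rm sc})\succeq\rho^{2k}\asymp a_k$.

*The term $(nN)^{-2\beta/(2\beta+1)}$.* When $X$ is deterministic, (2.1) is a regression model with $nN$ observations. Stone's bound gives the result for $F_{\rm fn}$. For $F_{\rm sup}$, compare the two deterministic curves
$$
\pm h^\beta u_0\big(1/4+(t-1/4)/h\big),\qquad h=(nN)^{-1/(2\beta+1)},
$$
with $u_0$ extended by zero. They satisfy (A2), and their Kullback–Leibler divergence is $\preceq nNh^{2\beta+1}=1$. The targets differ by an amount of order $h^\beta$. □

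PROOF OF PROPOSITION 3.1. Take one group of $K$ functions $g_c$ in $(1/2,1)$, together with their translates by $-1/2$. Reduce $c_0$ if necessary, so that all signed sums have Hölder norm at most $L$. Under $\pi_\pm$, give the original functions uniform signs $\omega_1$, and give the translates the signs $\pm\omega_1$. Then $F_{\rm lag}(x_\omega)=\pm\rho^2$, and
$$
\Psi(\lambda)=4\sum_{u\text{ odd}}\binom Ku\lambda^{2u}\le4\sinh(K\lambda^2).
$$
At the first level with $K^{4\beta+1}\ge nN^2$, we have $K\lambda^2\le1/n$. Lemma 4 yields $R(F_{\rm lag})\succeq\rho^4\asymp a_2$. □

## APPENDIX D: PARTITION AND ASYMPTOTIC NORMALITY

PROOF OF THEOREM 4.1. The largest value of $(k-1)/k^2$ for $k\ge2$ is $1/4$, attained at $k=2$. Using (C.2) and the definitions of the rates, we find in each case of (4.1) that $nr$ is bounded if $\liminf N/N^*>0$, and that $nr\to0$ if $N/N^*\to\infty$. Both sufficiency statements follow from (B.6).

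Suppose that $N/N^*\to0$ along a subsequence. By monotonicity of the risk, we may increase $N$ to at least $(\log n)^{2\beta+1}$, which preserves this limit. The lower bounds of Section 3 then show that $nR(F)\to\infty$ for the target $F$ constructed for the class. The data are therefore not dense.

Suppose next that $N\le CN^*$ along a subsequence. By monotonicity again, we may take $N=\lceil CN^*\rceil$. The term of the rate that determines $N^*$ is then of order $n^{-1}$. If this term is $a_2$, then $s\ge8\beta+4$ and $N\le n$, so the construction of Lemma 5 applies.

In Appendix C.4, the lower bound for this term was obtained on a submodel in which either $X$ is deterministic or $\|F(X)\|$ tends to zero uniformly. On this submodel, $E\|\bar F-\theta_F\|^2=o(n^{-1})$. An estimator with $\sup_{\mathcal P}E\|\tilde\theta-\bar F\|^2=o(n^{-1})$ would thus contradict that lower bound. The data are therefore not ultra-dense. □

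PROOF OF THEOREM 4.2. Here $n(\eta^2+r)\to0$. Part (a) follows from (B.6) and the central limit theorem in a separable Hilbert space.

For (b) and (c), Lemma 1 allows us to work with the ideal sample. Lemma 3 gives $E\|\hat F_i-F(X_i)\|^2\to0$. Hence $\hat\sigma_F^2\to\operatorname{Var}F(X)$ in probability, which proves (b).

For (c), the proofs of Lemmas 2 and 3 apply to a $p$-tuple of subjects, with $W_l$ replaced by its $p$-fold product and with $\Lambda$ and $\Gamma$ summed over the tuple. Dimensions are multiplied by $p$, and the covariance in (B.2) becomes block diagonal, so only the constants change. The difference between the pseudo-value and $F(X_{i_1},\dots,X_{i_p})$ therefore has mean $o(n^{-1/2})$ and second moment $o(1)$.

These differences are independent for disjoint tuples, and the proportion of pairs of tuples that overlap is at most $p^2/n$. Their average thus has second moment $o(n^{-1})$. □

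PROOF OF PROPOSITION 4.1. Use the design and errors of Appendix C. By Stone's bound for $N$ observations, there is a curve $x$ with $\|x\|_{(\beta)}\le L$ such that
$$
E\|\check X_1-x\|_2^2\succeq N^{-2\beta/(2\beta+1)}
$$
when $X\equiv x$. For a small constant $c>0$, the map $F(y)=c\|y-x\|_2^2$ belongs to $\mathcal F_{\rm sc}$, and $\theta_F=0$ in this model. The squared bias of the plug-in average is therefore $\succeq N^{-4\beta/(2\beta+1)}$. □
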